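# Sharp Bounds on the Probability of Decentralization under Bounded, Nonnegative Proportional Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Most permissionless blockchains pay each node, on average, in proportion to its resources. Kwon, Liu, Kim, Song, and Kim (AFT 2019) bounded the probability that such a system becomes $(m,\varepsilon,\delta)$-decentralized. Their bound depends on the initial ratio $f$ between the power of the $\delta$-th percentile player and that of the richest player, and on the richest player's power $N$, counted in maximum rewards. It is a series that they evaluate by simulation, and it decays no faster than $1/N$.

We replace it with a closed-form bound that is exponentially small and asymptotically attained. We assume a fixed set of players with one node each, reinvested rewards that are nonnegative and bounded, and that a poorer player never has a higher expected growth rate than a richer one. Rewards may otherwise be correlated and history-dependent. For $\delta=0$, $f<1/(1+\varepsilon)$, and $N\ge 25(1+\varepsilon)$, the largest possible probability of ever becoming decentralized is
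$$\Bigl(2+O\bigl(\sqrt{(1+\varepsilon)/N}\bigr)\Bigr)\,I_{\frac{1+\varepsilon}{2+\varepsilon}}(N,fN),$$
where $I$ is the regularized incomplete beta function and the error term is explicit and uniform. For $\delta>0$, the upper bound is multiplied by the rank of the percentile player, and this factor is asymptotically necessary. When expected rewards are proportional and the total reward per block is also bounded, we find the exact exponent for every $\varepsilon$ and $\delta$. For full decentralization, it is the entropy deficit of the initial distribution. Finally, we show that these results fail if rewards may be negative.

## 1 Introduction

Bitcoin was designed to work without a central authority, but a few participants hold most of its mining power. Stake is similarly concentrated in many proof-of-stake (PoS) coins. Since rewards can be reinvested, the incentive system determines how this concentration evolves, and one may hope for an incentive system that removes it.

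Kwon et al. [1] formalized this goal. They call a state *$(m,\varepsilon,\delta)$-decentralized* if at least $m$ players run nodes and the richest has at most $1+\varepsilon$ times the power of the $\delta$-th percentile player. They show that, without a Sybil cost, a system in which neither splitting nor pooling is profitable must have linear expected rewards. The designer still controls the randomness of the rewards, so a poor player might catch up by luck. Their main theorem [1, Thm. 5.3] bounds the probability of this event.

That theorem has no matching lower bound. Other work gives more precise information for particular reward schemes [2–7], but does not optimize over schemes. To our knowledge, the probability that the best scheme can achieve has remained unknown.

**Optimal probability.** We consider a fixed set of players, each running one node and reinvesting nonnegative, bounded rewards. We weaken linearity to the condition that a poorer player never has a higher expected growth rate (Sections 3 and 4). Suppose that the initial state is not decentralized and that the richest player holds at least $25(1+\varepsilon)$ maximum rewards. For $\delta=0$, we prove that the optimal probability is twice a beta tail, up to an explicit relative error that vanishes as the richest player's holdings grow (Thm. 5.1). The lower bound uses only the linear systems of [1]. For $\delta>0$, we obtain the sharp constant in the worst case over initial states. Thm. 5.2 treats the remaining parameters. Together, the two theorems determine the optimum for $\delta=0$ up to an absolute constant whenever the richest player holds at least two maximum rewards.

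**Number of players.** The bound of [1] does not involve $m$. Our lower bound shows that this is unavoidable when only the reward of each node is capped. If expected rewards are proportional and the total reward per block is capped too, the whole initial distribution matters. For this case, we find the exact exponent and a bound that decreases with $m$ (Thm. 5.3 and Cor. 5.4).

**Consequences.** At the Bitcoin parameters used in [1], the earlier bound on the probability of full decentralization exceeds $7\times10^{-12}$, whereas the optimum is below $10^{-324}$. A large gap between rich and poor is not needed: with the same richest player, a ratio of two already gives a probability below $10^{-38}$ (Section 7). In contrast, a linear system that may confiscate resources can become fully decentralized with probability 1 (Section 8).

## 2 Importance of a Sharp Bound

The result that we improve concerns utilities of the form
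$$U_i=F\Bigl(\sum_j\alpha_j\Bigr)\,\alpha_i,\qquad F>0, \tag{1}$$
where $\alpha_i$ is the resource power of node $i$. Kwon et al. bound the limiting probability of decentralization by a series $G^\varepsilon(f,1/N)$ of nonnegative terms, which tends to 0 as $f\to0$ or $N\to\infty$. With power and rewards measured in the same unit, the first term of the series is
$$\frac{1}{1+N\bigl(\frac{1}{(1+\varepsilon)f}-1\bigr)}. \tag{2}$$

This bound leaves two design questions open. First, can a carefully randomized scheme do much better than the ordinary block lottery? Second, does decentralization become plausible when the initial gap is moderate? For $f=1/2$, $\varepsilon=0$, and $N=1000$, Eq. (2) is about $10^{-3}$, so the bound does not exclude a success probability of that size. To answer these questions, we need the optimum itself.

## 3 System Model

**Players.** There are $n\ge\max\{m,2\}$ players. As in the analysis of Eq. (1) in [1], each runs one node with its own resources, so effective power equals resource power. Player $i$ has power $\alpha_i^t>0$ at time $t$.

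**Incentive system.** At time $t$, player $i$ receives a random net reward $R_i^t\le R_{\max}$, and its power becomes $\alpha_i^t+rR_i^t$. We use $rR_{\max}$ as the unit of power and put
$$X_i^t=\frac{\alpha_i^t}{rR_{\max}},\qquad \Delta_i^t=X_i^{t+1}-X_i^t,\qquad \lambda_i^t=\frac{E[\Delta_i^t\mid\mathcal F_t]}{X_i^t},$$
where $\mathcal F_t$ is the history up to time $t$. Thus $\lambda_i^t$ is the expected growth rate of player $i$. A system specifies the joint law of the rewards given the history. It is *linear* if this law depends only on the current state and the expected rewards satisfy Eq. (1). We write $|x|=\sum_i x_i$.

**Decentralization.** The $\delta$-th percentile is the $\ell$-th smallest power, where $\ell=\max\{1,\lceil\delta n/100\rceil\}$. Let $\rho=1/(1+\varepsilon)$. A state is then $(m,\varepsilon,\delta)$-decentralized, or simply *decentralized*, exactly when fewer than $\ell$ players have less than $\rho$ times the largest power.

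*Table 1: List of parameters.*

| Notation | Definition |
|---|---|
| $\ell$ | Rank of the percentile player, counted from the poorest ($\ell=1$ if $\delta=0$) |
| $\rho$ | Target ratio $1/(1+\varepsilon)$ |
| $N$ | Largest initial power, $\max_i X_i^0$ |
| $f$ | The $\ell$-th smallest initial power divided by $N$ |
| $\mu$ | Initial target level $\rho N$ |
| $S$ | Total initial power, $\sum_i X_i^0$ |
| $\beta^t$ | Vector of shares, $X^t/\sum_iX_i^t$ |

The initial state fails to be decentralized exactly when $f<\rho$.

## 4 Conditions on Incentive Systems

Each condition is required to hold almost surely at all times.

**Condition 1 (Bounded Rewards, BR).** $0\le\Delta_i^t\le1$ for every $i$.

The upper limit is part of the model of [1]. That model also allows negative net rewards, but the proof of its main theorem treats only walks in which no power decreases. Section 8 shows that such a restriction is necessary.

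**Condition 2 (No Favor to the poor, NF).** If $X_i^t>X_j^t$, then $\lambda_i^t\ge\lambda_j^t$.

**Condition 3 (Proportional Rewards, PR).** $\lambda_1^t=\dots=\lambda_n^t$.

Every linear system satisfies PR, and PR implies NF. Condition NF also allows economies of scale.

**Condition 4 (Block Budget, BB).** $\sum_i\Delta_i^t\le1$.

For a given initial state, we define
$$P_{\rm ever}=\sup_{\text{BR and NF}}\Pr[X^t\text{ is decentralized for some }t],$$
$$P_{\rm lim}=\sup_{\text{BR and linear}}\ \liminf_{t\to\infty}\Pr[X^t\text{ is decentralized}].$$
Clearly $P_{\rm lim}\le P_{\rm ever}$. The theorem of [1] concerns limiting probabilities in linear systems. We prove upper bounds for the larger quantity and lower bounds for the smaller one.

## 5 Optimal Probability of Decentralization

### 5.1 Bounded Rewards per Node

Let $I_q(a,b)$ be the probability that a $\mathrm{Beta}(a,b)$ variable is at most $q$, and put
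$$\mathcal I=I_{1/(1+\rho)}(N,fN).$$
The following is our main theorem.

**Theorem 5.1.** *For every initial state with $f<\rho$ and $\mu\ge25$,*
$$\Bigl(2-\frac{2}{\sqrt\mu}\Bigr)\mathcal I\;\le\;P_{\rm lim}\;\le\;P_{\rm ever}\;\le\;\ell\,\Bigl(2+\frac{10}{\sqrt\mu}\Bigr)\mathcal I. \tag{3}$$
*Moreover, fix $n$, $\ell<n$, $\rho$, and $f<\rho$. If $\ell$ players start at $fN$ and the others at $N$, then both $P_{\rm lim}$ and $P_{\rm ever}$ equal $(2\ell+o(1))\,\mathcal I$ as $N\to\infty$.*

The proof is in Appendices A and B. For $\delta=0$, the ratio of the two ends of Eq. (3) tends to 1 as $\mu\to\infty$, uniformly in all other parameters. For $\delta>0$, the second statement shows that the upper bound is asymptotically the best one in terms of $N$, $f$, $\varepsilon$, and $\ell$.

The size of $\mathcal I$ is described by
$$\mathcal I\le e^{-N\Psi(f,\rho)},\qquad \Psi(f,\rho)=(1+f)\ln\frac{1+\rho}{1+f}+f\ln\frac f\rho>0, \tag{4}$$
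and this exponent is exact for fixed $f$ and $\rho$ (Lem. A.2). Hence the probability decays exponentially in $N$ for every fixed $f<\rho$.

The next theorem covers small $N$ and large $\varepsilon$. Define $w_s(b)=b^s$ for $0<s\le1$, and $w_s(b)=b(b+1)\cdots(b+s-1)$ for integers $s\ge1$.

**Theorem 5.2.** *Let $f<\rho$. For every $s\in(0,N)$ that is at most 1 or is an integer,*
$$P_{\rm ever}\le \ell\,\rho^{-s}\,\frac{\Gamma(N-s)}{\Gamma(N)}\,w_s(fN). \tag{5}$$
*If $N\ge2$ and $\mu<25$, then for an absolute constant $c_0>0$,*
$$c_0\,f/\rho\le P_{\rm lim}\le P_{\rm ever}\le2\ell f/\rho .$$

The proof is in Appendix C.

### 5.2 Bounded Rewards per Block

The systems behind our lower bounds pay many players at once, so that they all benefit from the same lucky draws. Condition BB limits this. For a closed set $\mathcal D$ of share vectors, define
$$J_{\mathcal D}(\beta)=\min_{y\in\mathcal D}\sum_i\beta_i\ln\frac{\beta_i}{y_i}.$$
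Let $\mathcal D^*$ be the set of decentralized share vectors.

**Theorem 5.3.** *For every system satisfying BR, PR, and BB, the following hold.*

*(a) If $\mathcal D$ is closed, convex, and contains a vector with positive entries, then*
$$\Pr[\beta^t\in\mathcal D\text{ for some }t]\le e^{-S J_{\mathcal D}(\beta^0)}.$$

*(b) The probability of ever being decentralized is at most $\binom{n}{\ell-1}e^{-SJ_{\mathcal D^*}(\beta^0)}$.*

*Conversely, fix $n$, $\varepsilon$, $\delta$, and $\beta^0$. As $S\to\infty$, there are linear systems satisfying BR and BB whose limiting probability of being decentralized is at least $e^{-SJ_{\mathcal D^*}(\beta^0)-o(S)}$.*

**Corollary 5.4.** *Assume BR, PR, and BB. The probability of ever reaching $(m,0,0)$-decentralization is at most*
$$2^{-S(\log_2n-H(\beta^0))},$$
*where $H$ is the Shannon entropy in bits, and this exponent is optimal. For $\delta<100$, the probability of ever reaching $(m,\varepsilon,\delta)$-decentralization is at most*
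$$\left(\frac{e\,(1+\varepsilon)}{(1-\delta/100)\;m\;\max_i\beta_i^0}\right)^{N}.$$

Both results are proved in Appendix D. Part (a) also applies to the Gini coefficient and the entropy, which are used in the empirical study of [1]. An upper limit on the former, or a lower limit on the latter, defines a convex set.

### 5.3 Intuition and Implication

Suppose that two players compete for a fixed block reward, with chances proportional to their power. This is a Pólya urn, and $\mathcal I$ is the probability that the ratio of their powers ends above $\rho$. Once the ratio has reached $\rho$, it is about equally likely to end on either side. The probability of reaching $\rho$ is therefore about $2\mathcal I$. Wallstrom [3] used this argument for $\rho=1$ and integer powers, where it is exact.

A designer has many other options, including small frequent prizes, correlated prizes, and prizes that depend on the past. Thm. 5.1 says that, for two players, all of them together improve on the urn by a factor of at most $1+O(\mu^{-1/2})$.

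To prove this, we restrict the beta tail to the lattice of states that the urn can visit and interpolate it bilinearly. Away from the target, its second differences have signs that favor full prizes paid to one player at a time. The same signs control the error caused by interpolation. As a result, the interpolated function is a supermartingale under every system satisfying BR and NF, until the poor player is within a few rewards of the target.

### 5.4 Question and Answer

**[Q1] "Does this follow from the martingale property of shares?"** Shares are martingales under PR when the total payout of each block is fixed in advance. In general, they are not. Let two players have powers $a$ and $b$. Pay the first a prize 1 or the second a prize $d<1$, with probabilities proportional to $a$ and $b/d$. Then PR holds, but the drift of the second player's share is a positive multiple of $\frac1{a+b+d}-\frac1{a+b+1}>0$.

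**[Q2] "Why does the factor $\ell$ not appear in [1]?"** The formal definition of the ratio in [1] refers to the players who stay above the percentile in the long run, and the proof follows one fixed pair. We read $f$ from the initial state, as the numerical example in [1] does. Any of the $\ell$ poorest players may then be the one who catches up. For a fixed pair, our bounds hold without the factor $\ell$, and they can be applied from the time at which the later of the two joins. Appendix A also gives a variant that avoids a large factor when there are many players.

**[Q3] "Is every system without Sybil costs covered?"** Our upper bounds cover the systems satisfying the stated conditions. Kwon et al. give a separate reduction from general systems without Sybil costs to linear ones [1, Thm. 5.1 and Lem. 5.2]. We neither use nor reprove it.

## 6 Protocol Analysis

**Proof of work.** In [1], the utility of a miner is $B_r\alpha_i/\sum_j\alpha_j-c_1\alpha_i-c_2$, where $B_r$ is the block reward and $c_1,c_2>0$ are costs. This is not of the form (1). However, the utility per unit of power increases with $\alpha_i$, so NF holds. The upper bounds of Section 5.1 apply provided that every miner is profitable and costs are met from winnings, so that power never falls.

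**Proof of stake.** A constant block reward, awarded with probability proportional to stake and without running costs, satisfies all four conditions. So does any mixture of this lottery with proportional dividends under the same budget.

**Delegated proof of stake.** Equal payments to delegates of unequal power violate NF, so these systems are outside our results.

## 7 Numerical Comparison

Table 2 compares the bounds for full decentralization. The first row is the example discussed in [1], and the second uses the Bitcoin parameters estimated there. The entries marked ">" come from Eq. (2).

*Table 2: Bounds for $\varepsilon=\delta=0$.*

| $N$ | $f$ | Value of the bound in [1] | Our upper bound | Obtained from |
|---|---|---|---|---|
| 10 | $10^{-4}$ | about $10^{-5}$ | $1.6\times10^{-6}$ | Eq. (5), $s=5$ |
| 1052 | $7.58\times10^{-9}$ | $>7\times10^{-12}$ | $8\times10^{-325}$ | Eq. (3), Lem. A.2(v) |
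| 1052 | $1/2$ | $>9\times10^{-4}$ | $4\times10^{-39}$ | Eqs. (3) and (4) |

In the second row, the lower bound of Eq. (3) is about $6\times10^{-325}$.

## 8 Discussion

### 8.1 Relaxation of Nonnegativity

Linearity and an upper limit on rewards do not by themselves prevent decentralization.

**Proposition 8.1.** *There is a linear system with $\Delta_i^t\le1$, in which rewards may be negative but powers remain positive, that almost surely reaches and keeps $(n,0,0)$-decentralization from every initial state.*

The system, given in Appendix E, occasionally confiscates all power above that of the poorest player. In the other rounds, it pays a premium that compensates for this risk. Thus nonnegativity cannot be dropped from our theorems or from that of [1]. The system is not a practical proposal: it relies on players caring only about their expected reward per block.

### 8.2 Remaining Gaps

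For $\delta>0$ and an arbitrary initial state, the bounds in Eq. (3) differ by about a factor $\ell$. For $N<2$, we give only an upper bound. Under BB, we determine the exponent but not the prefactor.

## 9 Related Work

**Impossibility.** The problem and the model are due to Kwon et al. [1]. Chen, Papadimitriou, and Roughgarden [8] and Leshno and Strack [9] characterize proportional rules by axioms on splitting and merging. Bennett et al. [10] show that Sybil attacks make concave voting power grow at least linearly. These three works study allocation rules rather than the probability that power equalizes over time.

**Evolution of shares.** Fanti et al. [4], Roşu and Saleh [5], and Tang [7] analyze PoS through Pólya urns with a prescribed reward schedule. Huang et al. [6] prove exponential concentration at a given horizon for particular schemes, using Azuma's inequality. For the classical urn, Antal, Ben-Naim, and Krapivsky [2] computed the equalization probability, and Wallstrom [3] expressed it as $2I_{1/2}(a,b)$. Our lower bound adapts Wallstrom's argument. The main new point of Thm. 5.1 is that the same expression is asymptotically an upper bound for all systems satisfying BR and NF.

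**Methods.** Bounding all strategies by one supermartingale, and reducing the last bet so as to hit a target exactly, are ideas from Dubins and Savage [11]. Comparison of bounded increments with two-point increments goes back to Hoeffding [12] and was sharpened by Bentkus [13]. Dzindzalieta [14] maximizes hitting probabilities over martingales with bounded steps. The exponent in Thm. 5.3 is the large-deviation rate of Dirichlet distributions [15], for which nonasymptotic bounds are also known (see [16]). We extend it to all times and to adaptive schemes, using the standard optimality condition for reverse information projections (see [17]).

## 10 Conclusion and Direction

When bounded, nonnegative rewards do not favor the poor, the chance of closing a fixed relative gap is exponentially small in the richest player's power. For $\delta=0$, we found this chance asymptotically, including its leading constant. Under proportional rewards and a block budget, we found the exact exponent. Hence redesigning the randomness of rewards offers little within these conditions. Two directions remain: finding the prefactor under a block budget, and determining how much limited slashing can help.

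# Appendix

## A Proof of the Upper Bound in Theorem 5.1

**Reduction to two players.** A *race* is an adapted process $Z_t=(A_t,B_t)$ that starts at $(a_0,b_0)$ with $0<b_0<\rho a_0$, has increments in $[0,1]^2$, and satisfies $\lambda_B\le\lambda_A$ whenever $B_t<\rho A_t$. Here $\lambda_A$ and $\lambda_B$ are the expected growth rates. Let $\tau$ be the first time at which $B_t\ge\rho A_t$.

Fix an initially richest player. Under BR and NF, this player forms a race with each of the $\ell$ initially poorest players. In a decentralized state, fewer than $\ell$ players have less than $\rho$ times this player's power. Therefore,
$$\Pr[\text{ever decentralized}]\le\sum_{j=1}^{\ell}\Pr[\tau_j<\infty], \tag{6}$$
where each race has $a_0=N$ and $b_0\le fN$.

More generally, suppose that $\ell'\ge\ell$ and that the $\ell'$-th smallest initial power is $f'N<\rho N$. Then at least $\ell'-\ell+1$ of $\ell'$ races must finish. By Markov's inequality, the upper bounds in Eqs. (3) and (5) also hold with $f'$ in place of $f$ and $\ell'/(\ell'-\ell+1)$ in place of $\ell$.

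**Lemma A.1.** *Let $u\ge0$, and let $\sigma\le\tau$ be a stopping time. Suppose that, at every state $(a,b)$ visited before $\sigma$, there are $c_1\ge0$ and $c_2$ such that $bc_2\le ac_1$ and*
$$u(a+\xi,b+\eta)\le u(a,b)-c_1\xi+c_2\eta\qquad\text{for all }\xi,\eta\in[0,1].$$
*If $u(Z_\sigma)\ge\gamma>0$ whenever $\sigma<\infty$, then $\Pr[\tau<\infty]\le u(a_0,b_0)/\gamma$.*

*Proof.* Before $\sigma$, the conditional expected change of $u$ is at most
$$-c_1a\lambda_A+c_2b\lambda_B\le c_1a(\lambda_B-\lambda_A)\le0.$$
Thus $u(Z_{t\wedge\sigma})$ is a nonnegative supermartingale, and $\gamma\Pr[\sigma\le t]\le u(a_0,b_0)$ for every $t$. ∎

**The beta tail.** Let $q=1/(1+\rho)\ge1/2$ and $p=1-q=\rho q$. Let $Y_a$ and $Y'_b$ be independent Gamma variables with shapes $a$ and $b$ and scale 1. Define
$$h(a,b)=I_q(a,b)=\Pr[Y'_b>\rho Y_a],\qquad g(a,b)=pa-qb,\qquad k(a,b)=q^ap^b\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}.$$
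The function $h$ decreases in $a$ and increases in $b$. We write $\nabla_1$ and $\nabla_2$ for forward differences with step 1 in the two variables.

**Lemma A.2.** *The following hold.*

*(i) $\nabla_1h=-k/a$ and $\nabla_2h=k/b$. In particular, $a\nabla_1h+b\nabla_2h=0$.*

*(ii) $\displaystyle \nabla_1^2h=\frac{k\cdot(g+1)}{a(a+1)},\quad \nabla_2^2h=\frac{k\cdot(g-1)}{b(b+1)},\quad \nabla_1\nabla_2h=-\frac{kg}{ab}.$*

*(iii) $\nabla_2h(a,b)\le(2\pi b)^{-1/2}$.*

*(iv) If $\rho a>1$, then $h(a,\rho a)\le\frac12\le h(a+1,\rho a+1)$.*

*(v) If $b<\rho a$, then $k/a\le h\le k/g$.*

*(vi) For $f<\rho$ and $j>0$, we have $\Pr[Y'_{jfN}>j\rho Y_N]\le e^{-N\Psi(jf,j\rho)}$. The exponent $\Psi(jf,j\rho)$ is positive and strictly increasing in $j$. For fixed $f$ and $\rho$, we have $h(N,fN)=e^{-N\Psi(f,\rho)-o(N)}$.*

*Proof.* Part (i) is [18, Eqs. 8.17.20–21]. Part (ii) follows from (i) and
$$k(a+1,b)=\frac{q(a+b)}a\,k(a,b),\qquad k(a,b+1)=\frac{p(a+b)}b\,k(a,b).$$

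For (iii), use Stirling's formula $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+\vartheta(z)}$, in which $\vartheta$ is positive and decreasing. It gives
$$k(a,b)=\sqrt{\frac{ab}{2\pi(a+b)}}\cdot\frac{q^ap^b(a+b)^{a+b}}{a^ab^b}\cdot e^{\vartheta(a+b)-\vartheta(a)-\vartheta(b)}. \tag{7}$$
The last two factors are at most 1, so $k\le\sqrt{b/(2\pi)}$.

For (iv), we use the mode–median–mean inequality [19]: if $1<b\le a$, the median of $\mathrm{Beta}(a,b)$ is at least the mean $a/(a+b)$ and at most the mode $(a-1)/(a+b-2)$. The number $q$ is the mean of $\mathrm{Beta}(a,\rho a)$ and the mode of $\mathrm{Beta}(a+1,\rho a+1)$.

For (v), part (i) and $h(a+i,b)\to0$ give $h(a,b)=\sum_{i\ge0}k(a+i,b)/(a+i)$. The first term is $k/a$, and the ratio of consecutive terms is
$$\frac{q(a+b+i)}{a+i+1}\le\frac{q(a+b)}a=1-\frac ga.$$

For (vi), Markov's inequality bounds the probability by $(1-\theta)^{-jfN}(1+j\rho\theta)^{-N}$ for any $\theta\in(0,1)$. Choose $1-\theta=1/\omega$, where
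$$\omega=\frac{\rho(1+jf)}{f(1+j\rho)}>1.$$
This gives the stated bound. The function $j\mapsto\Psi(jf,j\rho)$ tends to 0 as $j\to0$ and has derivative $f(\omega-1-\ln\omega)>0$. Finally, the middle factor of Eq. (7) at $(N,fN)$ is $e^{-N\Psi(f,\rho)}$, so $h\ge k/a$ gives the matching lower estimate. ∎

**Lemma A.3.** *Every race with $\mu=\rho a_0\ge25$ satisfies*
$$\Pr[\tau<\infty]\le\Bigl(2+\frac{10}{\sqrt\mu}\Bigr)h(a_0,b_0).$$

*Proof.* Consider the lattice $(a_0,b_0)+\mathbb Z_{\ge0}^2$. Write a state as $z=(a,b)=z^-+(\theta_1,\theta_2)$, where $z^-=(a^-,b^-)$ is a lattice point and $\theta_1,\theta_2\in[0,1)$. Let $\hat z=(\hat a,\hat b)$ be obtained from $z^-$ by adding independent Bernoulli variables with means $\theta_1$ and $\theta_2$. Define
$$u(z)=E\,h(\hat z).$$
This is the bilinear interpolation of $h$, and $u(a_0,b_0)=h(a_0,b_0)$.

Let $\sigma$ be the first time at which $g(Z_t^-)<1$. Since $g(z^-)<g(z)+1$ and $g(Z_\tau)\le0$, we have $\sigma\le\tau$. We verify the hypotheses of Lem. A.1.

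*Step 1: an affine upper bound.* Suppose that $g(z^-)\ge1$. By Lem. A.2(ii) and $0<p,q<1$,

- $\nabla_1^2h(a^-,b^-+j)\ge0$ for $j=0,1,2$;
- $\nabla_2^2h(a^-+i,b^-)\ge0$ for $i=0,1,2$;
- $\nabla_1\nabla_2h(a^-+i,b^-+j)\le0$ for $i,j\in\{0,1\}$.

The first two statements make $u$ convex in each variable separately on the square $z^-+[0,2]^2$. By the third, the mixed derivative of $u$ is nonpositive on each of its four cells. Hence the mixed difference of $u$ over every axis-parallel rectangle in the square is nonpositive. The square contains $z+[0,1]^2$, so for $\xi,\eta\in[0,1]$,
$$\begin{aligned}u(a+\xi,b+\eta)&\le u(a+\xi,b)+u(a,b+\eta)-u(a,b)\\&\le u(z)+\xi\,\nabla_1u(z)+\eta\,\nabla_2u(z).\end{aligned}$$
We take $c_1=-\nabla_1u(z)$ and $c_2=\nabla_2u(z)$. Since $\nabla_iu(z)=E\,\nabla_ih(\hat z)$, we have $c_1\ge0$.

*Step 2: the drift.* Applying Lem. A.2(i) at $\hat z$ gives
$$\begin{aligned}bc_2-ac_1&=E\bigl[(a-\hat a)\nabla_1h(\hat z)+(b-\hat b)\nabla_2h(\hat z)\bigr]\\&=-\theta_1(1-\theta_1)\,E\,\nabla_1^2h(a^-,\hat b)-\theta_2(1-\theta_2)\,E\,\nabla_2^2h(\hat a,b^-).\end{aligned}$$
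This is nonpositive by Step 1.

*Step 3: the value at $\sigma$.* If $g(z^-)<1$, then $b^->\rho a^--1/q\ge\rho a^--2$. Also, $\rho a^-\ge\mu$. By monotonicity, three applications of Lem. A.2(iii), and Lem. A.2(iv),
$$\begin{aligned}u(z)&\ge h(a^-+1,\rho a^--2)\\&\ge h(a^-+1,\rho a^-+1)-\frac{3}{\sqrt{2\pi(\mu-2)}}\;\ge\;\frac12-\frac{5}{4\sqrt\mu}.\end{aligned}$$
The last inequality uses $\mu\ge25$. Let $\gamma$ be the final expression. Since $1/(1-v)\le1+2v$ for $0\le v\le1/2$, we get $1/\gamma\le2+10/\sqrt\mu$. Lem. A.1 completes the proof. ∎

Because $h(N,b_0)\le h(N,fN)=\mathcal I$ for $b_0\le fN$, Eq. (6) and Lem. A.3 prove the upper bound in Eq. (3).

## B Proof of the Lower Bounds in Theorem 5.1

A *lottery* assigns, to each non-decentralized state $x$ that it can reach, finitely many prize vectors $v_1,v_2,\ldots\in[0,1]^n$ and weights $W_1,W_2,\ldots>0$ such that
$$\sum_iW_iv_i=x.$$
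It adds $v_i$ to the state with probability proportional to $W_i$. It stops, and *succeeds*, when the state is decentralized.

**Lemma B.1.** *If a lottery succeeds with probability $P$, there are linear systems satisfying BR whose limiting probability of being decentralized is at least any given number below $P$. If every prize has $|v_i|\le1$, these systems also satisfy BB.*

*Proof.* Fix $c\in(0,1]$. At a state $x$ where the lottery is defined and $c\sum_iW_i\le|x|$, pay $v_i$ with probability $cW_i/|x|$ and nothing with the remaining probability. At all other states, including the decentralized ones, pay $cx/|x|$ with certainty.

The expected increment is always $cx/|x|$, so Eq. (1) holds with $F(z)=cR_{\max}/z$. The claims about BR and BB are immediate. A decentralized state stays decentralized, because it is only rescaled.

Choose finitely many successful paths of the lottery whose total probability is as close to $P$ as desired. For small $c$, the inequality $c\sum_iW_i\le|x|$ holds at every nonfinal state of these paths. Apart from idle steps, the system then follows each path with the same probability as the lottery. ∎

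Next, we define a *capped urn* with masses $(A,B_1,\dots,B_j)$, started at $(N,fN,\dots,fN)$. The mass $A$ has weight $A$ and prize 1. The mass $B_i$ has prize $d_i=\min\{1,\rho A-B_i\}$ and weight $B_i/d_i$. In each step, one mass is drawn with probability proportional to its weight and increases by its prize. The urn succeeds when some $B_i$ equals $\rho A$. Let $Q_j$ be its success probability.

**Lemma B.2.** *For $f<\rho$, we have $Q_1\ge\mathcal I$. If also $\mu\ge25$, then*
$$Q_j\ge j\Bigl(2-\frac2{\sqrt\mu}\Bigr)\Bigl(\mathcal I-4(j-1)e^{-N\Psi(2f,2\rho)}\Bigr).$$

*Proof.* Consider the ordinary Pólya urn with the same initial masses, in which every prize is 1 and every weight equals the mass. Let $T$ be the first time at which some $B_i\ge\rho A$.

The two urns have the same finite paths that have not yet reached this target. Each step on such a path has prize 1 and the same weight in both urns, while the total weight is at least as large in the capped urn. Each such path is therefore at most as likely in the capped urn, and
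$$Q_j\ge\Pr[T<\infty].$$

We now work with the ordinary urn. From any state, its proportions converge almost surely to a Dirichlet vector whose parameters are the current masses [20]. Such a vector is distributed as independent Gamma variables divided by their sum. Thus the event $E_i=\{\lim B_i/A>\rho\}$ has probability $\mathcal I$. It implies $T<\infty$, which proves the first claim.

Let $C_i$ be the event that $T<\infty$ and $B_i$ is the mass that reaches the target. These events partition $\{T<\infty\}$. On $C_i$, we have $\rho A\le B_i<\rho A+1$ at time $T$. By Lem. A.2(iii) and (iv), on $C_i$,
$$\frac14\le h(A+1,\rho A+1)-\frac1{\sqrt{2\pi\mu}}\le\Pr[E_i\mid\mathcal F_T]\le\frac12+\frac1{\sqrt{2\pi\mu}}=:\gamma'.$$

Let $i'\ne i$. Given $\mathcal F_T$ and the Gamma variable belonging to $A$, the events $E_i$ and $E_{i'}$ are independent, and both of their probabilities decrease in that variable. By Chebyshev's association inequality, they are positively correlated given $\mathcal F_T$. On $C_{i'}$, this gives $\Pr[E_i\cap E_{i'}\mid\mathcal F_T]\ge\frac14\Pr[E_i\mid\mathcal F_T]$. Hence, by Lem. A.2(vi),
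$$\Pr[E_i\cap C_{i'}]\le4\Pr[E_i\cap E_{i'}]\le4\Pr[Y'_{2fN}>2\rho Y_N]\le4e^{-N\Psi(2f,2\rho)}.$$
It follows that
$$\mathcal I=\Pr[E_i]\le\gamma'\Pr[C_i]+4(j-1)e^{-N\Psi(2f,2\rho)}.$$
Sum over $i$ and use $1/\gamma'\ge2-2/\sqrt\mu$. ∎

**An arbitrary initial state.** At a non-decentralized state $x$, let $A$ be the largest power and $B$ the $\ell$-th smallest. Define $\phi,\chi\in[0,1]^n$ by
$$(\phi_i,\chi_i)=\begin{cases}(0,\;x_i/B)&\text{if }x_i\le B,\\[2pt]\Bigl(\dfrac{x_i-B}{A-B},\;\dfrac{A-x_i}{A-B}\Bigr)&\text{otherwise.}\end{cases}$$
Then $x=A\phi+B\chi$. With $d=\min\{1,\rho A-B\}$, use the prize $\phi$ with weight $A$ and the prize $d\chi$ with weight $B/d$.

After the draw, the state is $A'\phi+B'\chi$, where $(A',B')$ is $(A+1,B)$ or $(A,B+d)$. Since $B'\le A'$, the players remain weakly in the same order. The new largest and $\ell$-th smallest powers are therefore $A'$ and $B'$. Thus $(A,B)$ follows the capped urn with $j=1$, and Lem. B.1 gives
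$$P_{\rm lim}\ge Q_1. \tag{8}$$
Together with Lem. B.2, this proves the lower bound in Eq. (3).

**The two-level initial state.** Let the $\ell$ poor players have powers $B_1,\dots,B_\ell$, and let all others have the common power $A$. Run the capped urn with $j=\ell$, paying 1 to every rich player when $A$ is drawn. This is a lottery, and its state is decentralized exactly when the urn succeeds. Thus $P_{\rm lim}\ge Q_\ell$.

By Lem. A.2(vi), $e^{-N\Psi(2f,2\rho)}=o(\mathcal I)$. Lem. B.2 then gives $Q_\ell\ge(2\ell-o(1))\mathcal I$, which matches the upper bound. This completes the proof of Thm. 5.1. ∎

## C Proof of Theorem 5.2

**Upper bounds.** For $a>s$, let $V(a)=\Gamma(a-s)/\Gamma(a)$. This function is log-convex, because $(\ln\Gamma)''$ is decreasing. It also satisfies $V(a+1)=V(a)(1-s/a)$. Hence, for $\xi\in[0,1]$,
$$V(a+\xi)\le V(a)(1-s\xi/a).$$
Similarly, $w_s(b+\eta)\le w_s(b)(1+s\eta/b)$ for $\eta\in[0,1]$. For $s\le1$, this follows from concavity. For integer $s$, it follows from convexity and equality at $\eta=0$ and $\eta=1$.

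Put $u(a,b)=V(a)w_s(b)$. Multiplying the two inequalities and dropping the nonpositive cross term gives
$$u(a+\xi,b+\eta)\le u(a,b)\,(1-s\xi/a+s\eta/b).$$
By Jensen's inequality, $V(a)=E\,Y_a^{-s}\ge a^{-s}$, so $u(a,b)\ge(b/a)^s$. Lem. A.1 therefore applies with $\sigma=\tau$ and $\gamma=\rho^s$. Since $w_s$ is increasing, Eq. (6) gives Eq. (5).

For $N\ge2$, the choice $s=1$ gives $P_{\rm ever}\le\ell fN/(\rho(N-1))\le2\ell f/\rho$.

**Lower bound.** By Eq. (8), it suffices to bound $Q_1$.

First, let $\mu\le1/2$. Before each of the first $\lfloor N\rfloor+1$ draws, $A\le2N$, so $\rho A-B_1\le2\mu\le1$. Drawing $B_1$ then means success, and the odds of drawing it are at least $fN/(2\mu\cdot2N)=f/(4\rho N)$. By Bernoulli's inequality and $f<\rho$,
$$Q_1\ge1-\Bigl(1+\frac f{4\rho N}\Bigr)^{-N}\ge1-\frac1{1+f/(4\rho)}\ge\frac f{5\rho}.$$

Next, let $1/2<\mu<25$. Then $b=fN$ lies between $f/(2\rho)$ and 25. By Lem. B.2, Markov's inequality, and $1/\Gamma(b)=b/\Gamma(b+1)\ge b/25!$,
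$$Q_1\ge\mathcal I\ge\Pr[Y_N\le2N]\,\Pr[Y'_b>50]\ge\frac12\cdot\frac b{25!}\int_{50}^\infty\frac{e^{-z}}z\,dz.$$
This is at least an absolute constant times $f/\rho$. ∎

## D Proof of Theorem 5.3 and Corollary 5.4

**Part (a).** Put $\Phi(x)=|x|\,J_{\mathcal D}(x/|x|)$. Fix a state $x$ with shares $\beta$, and let $y\in\mathcal D$ attain $J_{\mathcal D}(\beta)$. All entries of $y$ are positive, because the minimum is finite. Differentiating along the segment from $y$ to any $y'\in\mathcal D$ gives
$$\sum_i\beta_iy_i'/y_i\le1.$$
For every positive share vector $\beta'$, Gibbs' inequality therefore gives
$$\sum_i\beta_i'\ln\frac{\beta_i'}{\beta_iy_i'/y_i}\ge0.$$
Minimizing over $y'$ shows that $\Phi(x')\ge\sum_ix_i'\ln(\beta_i/y_i)$ for every state $x'$, with equality at $x'=x$. Thus, for an increment $\Delta$ allowed by BR and BB,
$$e^{\Phi(x)-\Phi(x+\Delta)}\le\prod_i\Bigl(\frac{y_i}{\beta_i}\Bigr)^{\Delta_i}\le1+\sum_i\Delta_i\Bigl(\frac{y_i}{\beta_i}-1\Bigr).$$
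The second step is the arithmetic–geometric mean inequality with weights $\Delta_1,\dots,\Delta_n,1-|\Delta|$.

Under PR, with common rate $\lambda$, the last sum has conditional mean $\lambda|x|\sum_i(y_i-\beta_i)=0$. Hence $e^{-\Phi(X^t)}$ is a nonnegative supermartingale. It equals 1 when $\beta^t\in\mathcal D$, and optional stopping proves (a).

**Part (b).** For a set $K$ of $n-\ell+1$ players, let $\mathcal D_K$ consist of the share vectors with $y_j\ge\rho y_i$ for all $j\in K$ and all $i$. Each $\mathcal D_K$ is closed and convex and contains the uniform vector. These $\binom n{\ell-1}$ sets have union $\mathcal D^*$, so (b) follows from (a).

**The converse.** Positive rational vectors are dense in each $\mathcal D_K$. For $\rho<1$, this holds because the uniform vector is an interior point relative to the simplex. For $\rho=1$, it holds because $\mathcal D_K$ is a rational polytope containing the uniform vector. By continuity at the minimizer and Lem. B.1, it suffices to do the following for each positive rational $y\in\mathcal D^*$: find a lottery with prizes of total size at most 1 that succeeds with probability at least
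$$\exp\Bigl(-S\sum_i\beta_i^0\ln(\beta_i^0/y_i)-o(S)\Bigr). \tag{9}$$

At state $x$, give player $i$ alone the prize $d_i=\lfloor x_i\rfloor+1-x_i$, with weight $x_i/d_i$. To bound the success probability from below, we may let this chain continue after success and estimate the probability that it visits one particular decentralized state.

Let $S\ge n$ and $\beta_{\min}=\min_i\beta_i^0$. Suppose that only non-integer coordinates have been drawn so far and that one remains. The non-integer coordinates have total weight at least $S\beta_{\min}$, and the others have total weight at most $S+n$. So the next draw is again a non-integer coordinate with probability at least $\beta_{\min}/3$. With probability at least $(\beta_{\min}/3)^n$, the chain thus reaches the state $z$ with $z_i=\lceil S\beta_i^0\rceil$. From there, it is an ordinary Pólya urn.

Put $L=|z|$, and let $M$ be the least integer above $L^2$ for which $My$ is integral. Then $M=L^2+O(1)$, and $My_i>L$ for large $S$. All orders of the draws leading from $z$ to $My$ are equally likely. Counting them shows that the urn visits $My$ with probability
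$$\frac{\prod_i\binom{My_i-1}{z_i-1}}{\binom{M-1}{L-1}}\;\ge\;M^{-n}\,\frac{\prod_i\binom{My_i}{z_i}}{\binom ML}\;\ge\;M^{-n}\,\frac{L!}{\prod_iz_i!}\prod_i\Bigl(y_i-\frac LM\Bigr)^{z_i}.$$
By Stirling's formula, the last expression has the form (9). Since $My$ is decentralized, the converse follows. ∎

**Proof of Corollary 5.4.** For $\varepsilon=\delta=0$, we have $\ell=1$, and $\mathcal D^*$ contains only the uniform vector. Thus $J_{\mathcal D^*}(\beta^0)=(\log_2n-H(\beta^0))\ln2$, and Thm. 5.3 gives the first claim.

For the second claim, let player 1 be initially richest. In a decentralized state, at least $n-\ell+1\ge(1-\delta/100)m$ players have at least $\rho$ times this player's power. Its share is then at most
$$\theta=\frac{1+\varepsilon}{(1-\delta/100)m}.$$
Let $\mathcal D=\{y:y_1\le\theta\}$. Using $v\ln(v/v')\ge v-v'$ for the coordinates $i\ne1$, we obtain, for $y\in\mathcal D$,
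$$\sum_i\beta_i^0\ln\frac{\beta_i^0}{y_i}\ge\beta_1^0\ln\frac{\beta_1^0}\theta+y_1-\beta_1^0\ge\beta_1^0\ln\frac{\beta_1^0}{e\theta}.$$
Now apply Thm. 5.3(a) and use $S\beta_1^0=N$. ∎

## E Proof of Proposition 8.1

At state $x$, put $\lambda=1/(2|x|)$, $x_{\min}=\min_ix_i$, $s_i=x_i-x_{\min}$, and $D=\max_is_i$. If $D=0$, multiply every power by $1+\lambda$. Otherwise, let $\omega=1/(1+2D(1+\lambda))$ and proceed as follows:

- with probability $\omega$, set every power to $(1+\lambda)x_{\min}$;
- with probability $1-\omega$, set the power of each player $i$ to $(1+\lambda)x_i+s_i/(2D)$.

Powers remain positive, and every increment is at most $\frac12+\frac12=1$. The expected new power of player $i$ is
$$(1+\lambda)x_{\min}+(1-\omega)\Bigl(1+\lambda+\frac1{2D}\Bigr)s_i=(1+\lambda)x_i.$$
Hence the system is linear, with $F(z)=R_{\max}/(2z)$.

Let $D_0$ be the initial value of $D$. Since $\lambda D\le1/2$, we have $D\le D_0+t$ at time $t$. As long as the powers are unequal, they therefore become equal at the next step with probability at least $1/(2D_0+2t+2)$. These numbers have an infinite sum, so equality is reached almost surely. Once reached, it is preserved. ∎
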